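# Computational Limits of Learning Entangled Single-Sample Gaussians in the Subset-of-Signals Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample is drawn from each of $n$ Gaussians in $\mathbb R^d$ that share a mean. An unknown subset of $m$ of them, the signals, have covariance at most $\Sigma$, and the others are arbitrary. When $\Sigma$ is known, the mean can be estimated near-optimally in polynomial time. We show, under standard lattice assumptions, that this fails when $\Sigma$ is unknown. An inefficient estimator has vanishing Mahalanobis error once $m\gg (d\ln n)^{3/4}n^{1/4}$. In contrast, no efficient estimator has even polynomially bounded error when $m=d^{-\epsilon}n$, for any polynomial sample size. We then locate the computational threshold in the simplest case, where the noisy samples are isotropic and the signals are accurate in one hidden direction. It is $m=\sqrt{nd}$, up to a factor $n^\epsilon$. This follows from a general reduction from learning with errors (LWE): below $\sqrt{nd}$, a subset with *any* bounded centered law along a hidden direction cannot be detected among standard Gaussians. In particular, the spectral threshold is essentially optimal for recovering a hyperplane from Gaussian outliers.

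## 1 Introduction

In entangled mean estimation, every observation has its own unknown noise level and only the mean is shared. Liang and Yuan (2020) introduced the subset-of-signals model as a benchmark, in which $m$ of the $n$ variances are at most 1. They analyzed iterative truncation for $m\gtrsim\sqrt{n\ln n}$ and proved lower bounds with a transition at $m=n^{1/4}$. They also stressed that this noise is far milder than adversarial contamination, since a vanishing fraction of signals suffices for consistency.

Later work supported this view. Compton and Valiant (2024) matched the lower bounds up to logarithms, with a fast estimator that does not need the scale of the signals. Diakonikolas, Kane, Liu and Pittas (2025) gave a near-optimal polynomial-time estimator in $\mathbb R^d$, provided that a bound $\Sigma$ on the covariance of the signals is known. Whether efficient methods can be optimal for heterogeneous high-dimensional data more generally is raised as an open problem by Maleki et al. (2026).

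This paper gives a negative answer for mean estimation itself. Adapting to an unknown scale in one dimension corresponds to adapting to an unknown $\Sigma$ in $\mathbb R^d$. That adaptation is statistically possible, but it is as hard as lattice problems. Moreover, the $\sqrt n$ barrier, which is not inherent in one dimension, returns as a computational barrier when the one-dimensional instance is placed along a hidden direction.

### 1.1 Main Results

**Problem Setup.** We observe independent $x_i\sim N(\mu,\Sigma_i)$ in $\mathbb R^d$, $i\le n$. At least $m$ indices satisfy $\Sigma_i\preceq\Sigma$ for an unknown $\Sigma\succ0$. The loss is $\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|$. Let $\sigma_{(m)}(v)$ be the $m$-th smallest of the numbers $(v^\top\Sigma_iv)^{1/2}$.

An *efficient* algorithm is a family of randomized polynomial-size circuits that read real numbers to polynomially many bits. All statements are for sufficiently large $n$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed constants in the statement. We write $\varphi_W$ for the $N(0,W^2)$ density, $\varphi=\varphi_1$, and $L=\ln n$. *Negligible* means $n^{-\omega(1)}$.

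**Upper bound.** Without a limit on computation, all one-dimensional projections can be handled at once.

**Theorem 1.** *Let $D=d\ln n$. There is an estimator such that, with probability at least $1-1/n$, for all $v\in\mathbb R^d$ and all $m\ge C_0D$, where $C_0$ is an absolute constant,*
$$|\langle v,\hat\mu-\mu\rangle|\lesssim\rho\,\sigma_{(m)}(v),\qquad \rho=\max\Big\{\Big(\frac{nD^3}{m^4}\Big)^{1/6},\Big(\frac{nD^3}{m^4}\Big)^{1/2}\Big\}.$$
*In particular, $\|\hat\mu-\mu\|_\Sigma\lesssim\rho$.*

**Lower bound.** We use two standard assumptions, stated in Section 4. Assumption 1 is polynomial hardness of continuous LWE. Assumption 2 is subexponential hardness of LWE with polynomial modulus.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\epsilon,c\in(0,1)$ and $C\ge1$.*

*(a) Let $d\le n\le d^C$ and $m\le d^{-\epsilon}n$. No efficient estimator achieves $\|\hat\mu-\mu\|_\Sigma\le d^C$ with probability $c$ on every instance. This holds even if $m$ samples have covariance exactly $\Sigma$.*

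*(b) For $n=d^5$ there are a distribution over instances and a number $\eta>0$ with the following property. With probability $1-o(1)$, the estimator of Theorem 1 has Euclidean error at most $d^{-C}\eta$, while any given efficient estimator has Euclidean error at least $\eta$.*

With a fraction $\alpha=d^{-\epsilon}$ of signals, $\tilde O(d/\alpha^{4/3})$ samples thus suffice statistically, yet no polynomial number suffices computationally. Part (b) rules out efficient estimators that compete with Theorem 1 instance by instance, even in Euclidean loss.

The noise in Theorem 2 is designed by an adversary. Now call an instance a *two-covariance instance* if every $\Sigma_i$ is either $I$ or
$$\Sigma=I-(1-W^2)ww^\top,$$
with at least $m$ equal to $\Sigma$. The unit vector $w$ is unknown and $W$ is known. This is the two-variance instance of Liang and Yuan, placed along $w$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $C\ge1$, and let $n^\epsilon\le d\le m$.*

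*(a) Suppose $m\ge C'\sqrt{nd\ln n}$ for a large constant $C'$, and $n^{-C}\le W\le 1/2$. On every two-covariance instance, a polynomial-time estimator achieves, with probability $1-1/n$,*
$$\|\hat\mu-\mu\|_\Sigma\lesssim \frac{\sqrt n\,\ln n}{m}+\sqrt{\frac{d\ln n}{n}}.$$

*(b) Suppose Assumption 2 holds, $m\le n^{-\epsilon}\sqrt{nd}$, and $W=n^{-C-6}$. No efficient estimator achieves $\|\hat\mu-\mu\|_\Sigma\le n^C$ with probability $1-1/n$ on every two-covariance instance.*

Part (b) comes from our main technical result, which does not depend on the shape of the signals. For a law $\nu$ on $\mathbb R$, let $P_{\nu,w}$ have marginal $\nu$ along $w$ and an independent standard Gaussian component in $w^\perp$.

**Theorem 4.** *Suppose Assumption 2 holds. Fix $\epsilon\in(0,1)$ and $C\ge 1$. Let $n^\epsilon\le d\le m\le n^{-\epsilon}\sqrt{nd}$, $\alpha=m/n$, and $n^{-C}\le W\le1/2$. Let $A$ be any mean-zero law on $[-C,C]$, and set*
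$$\nu=(1-\alpha)N(0,1)+\alpha\,A*N(0,W^2).$$
*For a uniformly random unit vector $w$, no efficient algorithm distinguishes $P_{\nu,w}^{\otimes n}$ from $N(0,I_d)^{\otimes n}$ with constant advantage. No efficient algorithm finds, with constant probability, a unit vector having constant correlation with $w$.*

If the variance of $A*N(0,W^2)$ is bounded away from 1, an extreme eigenvector of the sample covariance finds $w$ once $m\gg\sqrt{nd}$. So for every such signal law, principal component analysis is optimal up to $n^\epsilon$. For $A=\delta_0$ this is robust recovery of a hyperplane from Gaussian outliers.

The table shows the number of signals needed for vanishing error, ignoring logarithms and factors $n^\epsilon$.

| Model | Unbounded time | Polynomial time |
|---|---|---|
| Known $\Sigma$ (earlier work) | $d+n^{1/4}$ | $d+n^{1/4}$ |
| Two covariances | at most $d^{3/4}n^{1/4}$ | $\sqrt{nd}$ |
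| Unknown $\Sigma$, arbitrary noise | at most $d^{3/4}n^{1/4}$ | at least $n^{1-o(1)}$ |

## 2 Related Work

**Entangled distributions.** The problem goes back to Chierichetti et al. (2014). Estimators adapted to the whole list of variances were studied by Pensia, Jog and Loh (2022), Devroye et al. (2023), Compton and Valiant (2025), and Han, Shetty and Shkrob (2026). Theorem 1 applies the symmetry tests of Compton and Valiant in all directions. We include it to establish the gaps and do not claim that its rate is minimax. We know of no earlier computational lower bound for entangled Gaussian mean estimation.

**Heteroscedastic models.** The closest earlier evidence of hardness concerns regression. Compton and Schramm (2026) conjectured a computational threshold for heteroskedastic regression and proved a statistical query (SQ) lower bound. Diakonikolas, Gao, Kane, Lafferty and Pensia (2025) proved an SQ bound for oblivious contamination by hiding an atom inside a discrete Gaussian. These results restrict the algorithm, whereas ours apply to all efficient algorithms.

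**Robust estimation.** Hardt and Moitra (2013) proved hardness of robust subspace recovery for worst-case points, under the small set expansion hypothesis. Gaussian inliers and outliers form the haystack model of Lerman et al. (2015). For hyperplanes, Zhu et al. (2018) tolerate a number of random outliers quadratic in the number of inliers. Theorem 4 shows that this quadratic relation cannot be improved polynomially. Reductions are of particular use here, since low-degree predictions can fail for subspace recovery (Jia and Vijayaraghavan, 2026).

**Hardness from lattices.** Diakonikolas, Kane and Stewart (2017) proved SQ bounds for $P_{\nu,w}$ when $\nu$ matches Gaussian moments. Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022) proved lattice hardness when $\nu/\varphi$ is periodic with a short period. Averaging over periods appears in Diakonikolas, Kane, Manurangsi and Ren (2022). Such instances are hard for every polynomial sample size. The instances of Theorem 4 typically become easy at a polynomial sample size, so a reduction must also reproduce their visible low-degree structure. That is the main new step.

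## 3 Upper Bound

A *slab* is a set $\{x:\langle v,x\rangle\in I\}$ with $I$ an interval, possibly unbounded. Let $N(S)$ count the samples in $S$, and let $\lambda(S)=\mathbb EN(S)$. The following standard lemma is proved in Appendix A.

**Lemma 5.** *With probability $1-1/n$, every slab satisfies $|\sqrt{N(S)}-\sqrt{\lambda(S)}|\le\Delta$, where $\Delta$ is an absolute constant times $\sqrt D$.*

The estimator returns any $\hat\mu$ such that $|\sqrt{N(S)}-\sqrt{N(2\hat\mu-S)}|\le2\Delta$ for all slabs $S$, and returns 0 if there is none.

### 3.1 Proof of Theorem 1

Work on the event of Lemma 5. By symmetry, $\mu$ passes all the tests. Hence $\hat\mu$ does too, and
$$\big|\sqrt{\lambda(S)}-\sqrt{\lambda(2\hat\mu-S)}\big|\le4\Delta\quad\text{for all slabs }S.\tag{1}$$
Project onto $v$, put the mean at 0, and rescale so that $\sigma_{(m)}(v)\le1$. We may assume $\delta=\langle v,\hat\mu-\mu\rangle>0$.

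Applying (1) to $(-\infty,\delta)$ gives $\lambda((-\delta,\delta))\le8\Delta\sqrt n$. The density of $\lambda$ decreases away from 0, so it is at most $4\Delta\sqrt n/\delta$ on $[\delta,\infty)$.

Let $b=\min(\delta,1)$, $I=[b-2,b]$, and $I'=2\delta-I\subset[\delta,\infty)$. Every centered Gaussian gives $I$ at least as much mass as $I'$. If its variance is at most 1, the difference is at least
$$\Pr([-b,b])-\Pr([2-b,2+b])\ge(1-e^{-2})\Pr([-b,0])\ge b/4.$$
By (1),
$$mb/4\le\lambda(I)-\lambda(I')\le8\Delta\sqrt{8\Delta\sqrt n/\delta}+16\Delta^2.$$
If the last term dominates, then $b\le128\Delta^2/m<1$, so $\delta\lesssim D/m\le\rho$. Otherwise $\delta b^2\lesssim(nD^3/m^4)^{1/2}$, which gives $\delta\lesssim\rho$. The Mahalanobis bound follows from $\sigma_{(m)}(v)^2\le v^\top\Sigma v$. ∎

### 3.2 Proof of Theorem 3(a)

Let $\alpha=m/n$. Split the data at random into $O(L)$ batches of size $n_b\asymp n/L$. Each operation below uses a fresh batch.

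1. Compute a sample mean $\bar x$. Let $v$ be a bottom eigenvector of a sample covariance, and set $\eta=1/2$.
2. While $\eta\ge4W$, let $y$ be the median of the $\langle v,x_i\rangle$. Let $S$ be the average of $\operatorname{sign}(\langle v,x_i\rangle-y)\,P_{v^\perp}(x_i-\bar x)$. Rotate $v$ by the angle $\eta/4$ toward $-S$, and replace $\eta$ by $0.8\eta$.
3. Compute the median $y$ once more and output $\hat\mu=\bar x+(y-\langle v,\bar x\rangle)v$.

Standard concentration bounds give the following with probability $1-1/n$. Each batch has a fraction $\alpha'\ge\alpha/2$ of signals. Each vector average, and the sample covariance, has error $O(\sqrt{d/n_b})$, which is a small constant times $\alpha$. With $s^2=v^\top\Sigma v$, each median satisfies
$$|y-\langle v,\mu\rangle|\lesssim s\sqrt{L/n_b}/\alpha=o(s).$$

Let $\theta$ be the angle between $v$ and $w$. We claim that $\theta\le\eta$ throughout. After choosing the sign of $w$, this holds initially by the Davis–Kahan theorem. If $\theta\le\eta/2$, one step leaves $\theta\le3\eta/4$.

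Otherwise $\sin\theta\ge W$, so $s\le2\sin\theta$. Replace $\bar x$ by $\mu$ in $S$, at a cost of $O(\sqrt{d/n_b})$. Isotropic samples then contribute mean zero, and
$$\mathbb ES=-2\alpha'\,\varphi\Big(\frac{y-\langle v,\mu\rangle}{s}\Big)\frac{(1-W^2)\cos\theta}{s}\,P_{v^\perp}w.$$
This vector has norm $\gtrsim\alpha$. Hence $-S/\|S\|$ is within $0.1$ of the unit tangent toward $w$. The new angle is at most $\theta-\eta/4+\eta/30\le0.8\eta$, which proves the claim.

At the end, $\|v-w\|\le4W$ and $s\le5W$. Therefore
$$\|\hat\mu-\mu\|_\Sigma\le5\|\hat\mu-\mu\|+|y-\langle v,\mu\rangle|/W\lesssim\sqrt{d/n_b}+\sqrt{L/n_b}/\alpha.\qquad∎$$

## 4 Lower Bound

Define the Gaussian comb of period $P$ by
$$\Pi_{P,W}(t)=P\sum_{j\in\mathbb Z}\varphi_W(t-jP)=\sum_{j\in\mathbb Z}e^{2\pi ijt/P-2\pi^2j^2W^2/P^2}.$$
The *pancake law* on $\mathbb R^K$ has density proportional to $\Pi_{1/K,W}(\langle w,z\rangle)$ with respect to $N(0,I_K)$. Here $w$ is a uniformly random unit vector shared by all samples.

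**Assumption 1.** *For every constant $C\ge2$ and $W=K^{-C}$, circuits of size $\mathrm{poly}(K)$ have advantage $K^{-\omega(1)}$ in distinguishing pancake samples from $N(0,I_K)$ samples.*

This is homogeneous continuous LWE. Bruna et al. (2021) derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Assumption 2.** *There is $c_*\in(1/2,1)$ such that the following holds for every fixed integer $r\ge1$ and all large $\ell$. Let $q=\ell^{r+1}$ and $\beta=\ell^{-r}$, and draw a secret $x$ uniformly from $\mathbb Z_q^\ell$. Circuits of size $2^{\ell^{c_*}}$ have advantage at most $2^{-\ell^{c_*}}$ in distinguishing samples $(a,\langle a,x\rangle/q+N(0,\beta^2)\bmod1)$, with $a$ uniform in $\mathbb Z_q^\ell$, from uniform samples.*

This is LWE (Regev, 2009), which also has a reduction from worst-case lattice problems. The best known attacks take time $2^{\Omega(\ell)}$. Similar assumptions are used by Diakonikolas et al. (2022), Gupte et al. (2022) and Vardi (2026).

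**Remark.** We describe the reductions over the reals. Constants and random choices that do not depend on the input can be hard-wired by averaging. The remaining steps sample from explicit Gaussian, finite or one-dimensional laws, which can be done to any polynomial number of bits.

### 4.1 Proof of Theorem 2

Pancakes have different means, so they do not form an entangled instance. Multiplying a pancake sample $z$ by an independent $g\sim N(0,1)$ repairs this.

The pancake law is a mixture of Gaussians. Its central component has weight at least $1/(3K)$ and equals $N(0,\Sigma_0)$, where $\Sigma_0\succ0$ and $w^\top\Sigma_0w\le W^2$. For a central sample, condition on $g$, so that $gz\sim N(0,g^2\Sigma_0)$. For any other sample, condition on $z$, so that $gz\sim N(0,zz^\top)$. Thus $gz$ is a mixture of centered Gaussians. The next lemma, proved in Appendix B, makes many of the covariances exactly equal.

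**Lemma 6.** *There is a random variable $g'$ with $\Pr(g'=1)\ge0.4/K$ such that, for an independent $z\sim N(0,\Sigma_0)$, the laws of $gz$ and $g'z$ are within $O(e^{-\sqrt K})$ in total variation.*

**Part (a).** Suppose such an estimator exists. Set $K=\lfloor d^{\epsilon/3}\rfloor$ and $\eta=1/(n^3K)$, and choose $W=K^{-O(1)}$ with $W\le\eta/(Kd^C)$. One *run* takes $n$ input samples $z_i$. It draws a Haar orthogonal matrix $O$ on $\mathbb R^K$ and $\zeta\sim N(0,\eta^2I_K)$, and gives the estimator
$$x_i=(\zeta+g_iOz_i,\ g_i''),\qquad g_i\sim N(0,1),\quad g_i''\sim N(0,I_{d-K}).$$
It returns $e=O^\top(\hat\zeta-\zeta)$, where $\hat\zeta$ consists of the first $K$ coordinates of $\hat\mu$. Let $u=e/\|e\|$, chosen uniformly if $e=0$.

*Gaussian input.* Here $u$ is uniform on the sphere. Conditioning on $|g_i|\ge\|\zeta\|^{1/2}$ shows that the shift by $\zeta$ changes the law of $x_i$ by $O(\|\zeta\|^{1/2})$ in total variation. So the data are within $o(1)$ of being independent of $\zeta$, and $\Pr(\|e\|<\eta)=o(1)$.

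*Pancake input.* By Lemma 6, the data are within $o(1)$ of a mixture of entangled instances. In that mixture, each sample independently has covariance $\Sigma=O\Sigma_0O^\top\oplus I$ with probability at least $1/(10K^2)\ge2d^{-\epsilon}$. So there are $m$ signals with probability $1-o(1)$. With probability $c-o(1)$ we then have
$$|\langle w,e\rangle|\le Wd^C\le\eta/K.$$

If $\Pr(\|e\|<\eta)\ge c/2$, repeated runs distinguish the two inputs. Otherwise $|\langle w,u\rangle|\le1/K$ with probability at least $c/3$.

There is a fixed polynomial $f$ with $f(0)=1$ and $\mathbb Ef(g)^2\le c/10$. Indeed, expanding in Hermite polynomials, the minimum over degree $2j_0$ is $(\sum_{j\le j_0}\binom{2j}j4^{-j})^{-1}$, which tends to 0. The quantity $\mathbb Ef(\sqrt K\langle w,u\rangle)^2$ is at least $c/4$ for pancake input, and at most $c/10+o(1)$ for uniform $u$. Hence some monomial in $u$ of bounded degree has expectation differing by $K^{-O(1)}$ from its uniform value.

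Polynomially many runs estimate all these moments, as well as $\Pr(\|e\|<\eta)$. This contradicts Assumption 1.

**Part (b).** Take $K=d$, $\eta=1/(n^3d)$, and $W=d^{-C-1}\eta$. Draw independent directions $w_1,\dots,w_{2d}$ and $\mu\sim N(0,\eta^2I)$. Let $x_i=\mu+g_iz_i$, where $z_i$ has the pancake law of a uniformly chosen $w_j$.

By a hybrid argument over $j$, the $z_i$ are indistinguishable from Gaussians. The event $\|\hat\mu-\mu\|<\eta$ can be checked by the reduction, and it has probability $o(1)$ for Gaussian input. So it has probability $o(1)$ here too.

On the other hand, with probability $1-o(1)$ each $j$ has at least $m=\lfloor d^3/10\rfloor$ central samples with $|g_i|\le1$. Thus $\sigma_{(m)}(w_j)\le W$, and Theorem 1 gives $|\langle w_j,\hat\mu-\mu\rangle|\le W$ for all $j$. The matrix with rows $w_j$ has least singular value $\gtrsim1$ with probability $1-o(1)$. Hence $\|\hat\mu-\mu\|\lesssim\sqrt d\,W=o(d^{-C}\eta)$. ∎

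### 4.2 Proof of Theorem 4

We split $\nu/\varphi$ into short-period combs and a remainder of small amplitude. The combs, and the high Hermite degrees of the remainder, are generated from a problem with a very sparse secret. The low degrees cannot be generated without the secret. We replace them by a public polynomial that agrees with them to first order along every possible secret. A random embedding in $\mathbb R^d$ then hides the discrepancy. The lemmas are proved in Appendix B.

The hypotheses give
$$\alpha\le n^{-2\epsilon},\qquad n\alpha^2\le dn^{-2\epsilon}.\tag{2}$$
Put $\delta=\epsilon/4$ and $M=\lceil n^\delta\rceil$.

A *source sample* is a pair $(a,b)$, where $a$ is a uniform table in $\mathbb Z_Q^{k\times M}$. The *planted* source has a uniform secret $s\in[M]^k$. Its label is $b=\sum_ja_{j,s_j}$ with probability $p$, and is independent and uniform otherwise. The *null* source always has an independent uniform label.

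**Lemma 7.** *Under Assumption 2, there are an integer $k\ge2$ with $L^{k}=n^{o(1)}$, a prime $Q\in[n^{C+3},n^{O(1)}]$, and $p\ge n^{-\delta}$, such that efficient algorithms distinguish the two sources with advantage $o(1)$.*

Let $J=2k$ and $K=k+kM=n^{\delta+o(1)}$. A vector $z\in\mathbb R^K$ has $k$ *public* coordinates and one coordinate for each table entry. The *active set* $S$ consists of the public coordinates and the entries $(j,s_j)$. Put
$$w_0=J^{-1/2}\mathbf 1_S,\qquad t=\langle w_0,z\rangle,\qquad z_\perp=z-tw_0.$$
Unless stated otherwise, densities, expectations and norms of functions refer to the standard Gaussian measure. For a measure, $|\cdot|$ is its total variation norm.

**Lemma 8.** *There is a decomposition $\nu/\varphi=1+H+G$, with*
$$H(t)=\int(\Pi_{P,V}(t-y)-1)\,\varrho(dP,dy),\qquad G(t)=\int e^{i\omega t}\,\xi(d\omega).$$
*Here $V\in[W,1]$, the measure $\varrho$ is nonnegative and supported on $P\le L^{-2}$, and $|\varrho|,|\xi|\lesssim\alpha L^2$. In the Hermite expansion $G=\sum_j\gamma_j\mathrm{He}_j$, the coefficients $\gamma_0$ and $\gamma_1$ are negligible.*

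Let $G^\circ=G-\gamma_0-\gamma_1t$. We say that $F(z)$ *lifts* a function $f(t)$ if
$$\mathbb E[F\mid t]=f(t)\qquad\text{and}\qquad\mathbb E[Fz_\perp\mid t]=0.$$

**Lemma 9.** *For every secret, $G^\circ$ has a lift*
$$F(z)=F^{\rm pub}(z)+\operatorname{Re}\int\prod_{j\in S}h_u(z_j)\,\tau(du),$$
*where $F^{\rm pub}$, $h_u$ and $\tau$ do not depend on the secret and have the following properties.*

- *The polynomial $F^{\rm pub}$ has Hermite components only in degrees $2,\dots,J-1$.*
- *Each $h_u$ satisfies $\mathbb Eh_u=0$, $\|h_u\|_2\le1$, and $|h_u(x)|\le\max(1,|x|/L)$.*
- *The quantities $|\tau|$, $\|F^{\rm pub}\|_2$ and $\sup_{[-L,L]^K}|F^{\rm pub}|$ are at most $\alpha Kn^{o(1)}$.*

**Lemma 10.** *An efficient procedure turns source samples into a vector $z\in\mathbb R^K$. Its density is within $O(k/n^3)$ in $L^1$ of $1+H(t)+F(z)$ for the planted source, and of $1+F^{\rm pub}(z)$ for the null source.*

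**Lemma 11.** *Let $t$ have any law, and let $z\sim N(0,I_K)$ be independent of $t$. Suppose $\mathbb E[\Psi(t,z)\mid t]=0$ and $\mathbb E[\Psi(t,z)z\mid t]=0$. Let $\Lambda=n\mathbb E\Psi^2\le d/(4K^2)$. For independent copies $t_i$, independent $g_i\sim N(0,I_d)$, and a Haar isometry $U:\mathbb R^K\to\mathbb R^d$,*
$$\mathbb E\Big|\mathbb E_U\prod_{i=1}^n\big(1+\Psi(t_i,U^\top g_i)\big)-1\Big|\lesssim K\sqrt{\Lambda/d}.$$

**The reduction.** Generate $z_1,\dots,z_n$ by Lemma 10. Draw a Haar isometry $U$, and output
$$x_i=Uz_i+(I-UU^\top)g_i,\qquad g_i\sim N(0,I_d).$$
In the analysis we may replace the law of each $z_i$ by the possibly signed density in Lemma 10. The total cost is $O(k/n^2)$.

*Planted source.* Fix $s$ and condition on the uniform vector $w=Uw_0$. Up to a negligible error, the density of $z_i$ is
$$\frac{\nu(t)}{\varphi(t)}(1+\Psi),\qquad\Psi=\frac{\varphi(t)}{\nu(t)}\big(F-G^\circ(t)\big).$$
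Since $F$ lifts $G^\circ$, the function $\Psi$ satisfies both conditions of Lemma 11 in the variables $(t,z_\perp)$, with $t\sim\nu$. Since $\nu\ge\varphi/2$, its second moment is at most $2\|F\|_2^2\le\alpha^2K^2n^{o(1)}$.

The restriction of $U$ to $w_0^\perp$ is a Haar isometry into $w^\perp$. By Lemma 11 in dimensions $K-1$ and $d-1$, and by (2), the output given $w$ is within
$$n^{-\epsilon+2\delta+o(1)}=o(1/K)\tag{3}$$
of $P_{\nu,w}^{\otimes n}$ in total variation.

*Null source.* Apply Lemma 11 with constant $t$ and $\Psi=F^{\rm pub}$. The output is within (3) of $N(0,I_d)^{\otimes n}$.

A distinguisher for the two target laws therefore contradicts Lemma 7.

Finally, suppose an algorithm finds a unit vector $\hat w$ with $|\langle\hat w,w\rangle|\ge c$ with constant probability. Then $\|U^\top\hat w\|\ge c$, and the reduction can check this event. If the data were independent of $U$, the event would have probability $e^{-\Omega(d)}$. By Cauchy–Schwarz, its probability for the null source is at most
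$$(1+\|F^{\rm pub}\|_2^2)^{n/2}e^{-\Omega(d)}+o(1)=o(1),$$
because $n\|F^{\rm pub}\|_2^2=o(d)$. This again contradicts Lemma 7. ∎

### 4.3 Proof of Theorem 3(b)

Use the reduction above with $A=\delta_0$, and with $(2m,\epsilon/2,C+6)$ in place of $(m,\epsilon,C)$. Perform $K$ runs on the same source, with fresh samples and independent isometries $U_l$. In run $l$, translate the output by an independent $\mu_l\sim N(0,n^{-6}I_d)$ and apply the estimator. Let $E$ be the $K\times K$ matrix with rows $U_l^\top(\hat\mu_l-\mu_l)$.

For the planted source, each run is within $o(1/K)$ of a random two-covariance instance with at least $m$ signals. So, with probability $1-o(1)$, the estimator succeeds in all runs. Then $\|Ew_0\|\le\sqrt K\,Wn^C=\sqrt K\,n^{-6}$.

For the null source, fix the $U_l$. The Gaussian density times $1+F^{\rm pub}(U_l^\top x)$ has directional derivatives of Lebesgue $L^1$ norm at most $1+(1+\sqrt J)\|F^{\rm pub}\|_2=O(1)$. Removing all translations therefore changes the joint law by $O(Kn^{-2}(\sqrt d+k))=o(1)$.

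After this change, $E$ is a matrix of independent $N(0,n^{-6})$ entries plus an independent matrix. With probability $1-K^{-1/2}$, every row is at distance at least $n^{-3}K^{-3/2}$ from the span of the others. The least singular value of $E$ is then at least $n^{-3}K^{-2}\gg\sqrt K\,n^{-6}$.

The least singular value thus distinguishes the two sources, contradicting Lemma 7. ∎

## 5 Conclusion

Knowing the covariance of the signals is what makes high-dimensional entangled mean estimation tractable. Without it, arbitrary Gaussian noise creates a superpolynomial gap in sample size. Even isotropic noise creates a computational threshold at $m\approx\sqrt{nd}$.

Several questions remain. Our lower bounds lose a factor $n^\epsilon$ and require $W$ to be inverse polynomial, so they do not cover exactly degenerate signals given to exponential precision. Theorem 3(b) concerns high-probability estimators, whereas Theorems 2 and 4 cover any constant success probability. The exact minimax rate for unknown $\Sigma$ is also open.

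## Appendix A. Proofs for Upper Bound

### A.1 Proof of Lemma 5

Let $N'$ be the counts of an independent copy of the data. For a fixed slab, $\mathbb E(\sqrt{N'}-\sqrt\lambda)^2\le1$, because $\operatorname{Var}N'\le\lambda$. So $|\sqrt{N'}-\sqrt\lambda|\le2$ with probability at least $3/4$. By symmetrization, it suffices to bound $|\sqrt N-\sqrt{N'}|$ uniformly.

Condition on the $2n$ points and swap each pair independently. Hoeffding's inequality gives $|N-N'|\le u\sqrt{N+N'}$ except with probability $2e^{-u^2/2}$. On that event, $|\sqrt N-\sqrt{N'}|\le u$. Slabs cut out $(2n)^{O(d)}$ subsets of the points, so a union bound with $u\asymp\sqrt D$ finishes the proof. ∎

## Appendix B. Proofs for Lower Bound

### B.1 Proof of Lemma 6

A linear change of variables reduces to $\Sigma_0=I_K$, where only the radii need to be compared. The densities of $\ln|g|$ and $\ln\|z\|$ are $f_1$ and $f_K$, where $f_j(x)\propto\exp(jx-e^{2x}/2)$. These functions are entire, and for $|\theta|<\pi/4$,
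$$\int|f_j(x+i\theta)|\,dx=(\cos2\theta)^{-j/2}.$$

Let $\pi_0=K^{-1}\sum_{j\in\mathbb Z}f_1(j/K)\delta_{j/K}$. Apply Poisson summation to $x\mapsto f_1(x)f_K(y-x)$, shift each Fourier integral by $\pm iK^{-1/2}$, and integrate over $y$. This gives
$$\int|\pi_0*f_K-f_1*f_K|\,dy\le\big(\cos 2K^{-1/2}\big)^{-(K+1)/2}\sum_{l\ne0}e^{-2\pi|l|\sqrt K}\lesssim e^{-\sqrt K}.$$
In particular, $\pi_0$ has mass $1+O(e^{-\sqrt K})$. Let $\ln g'$ follow the normalization of $\pi_0$. Since $f_1(0)=2\varphi(1)>0.48$, the claim follows. ∎

### B.2 Proof of Lemma 7

Choose $\kappa\in(1/c_*,2)$, and set
$$\ell=\lceil L^\kappa\rceil,\qquad r=\lceil2(C+3)/\delta\rceil,\qquad k=1+\lceil\ell\ln q/\ln M\rceil.$$
Then $2^{\ell^{c_*}}$ is superpolynomial in $n$. Also $k=O(L^{\kappa-1}\ln L)$, so $L^k=n^{o(1)}$. Let $\mathbf 1_s\in\{0,1\}^{kM}$ indicate the entries $(j,s_j)$.

**Step 1: a sparse secret.** We show that the samples
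$$\big(u,\ \langle u,\mathbf 1_s\rangle+N(0,4k\beta^2)\bmod1\big),\qquad u\text{ uniform in }(\mathbb R/\mathbb Z)^{kM},\tag{4}$$
are indistinguishable from uniform. This step adapts the arguments of Goldwasser et al. (2010), Micciancio (2018) and Gupte et al. (2022).

Let $X\in\mathbb Z_q^{\ell\times kM}$ be uniform. By a hybrid over its columns, samples $v=X^\top a/q+N(0,\beta^2I)\bmod 1$ are indistinguishable from uniform. Given $v$ and $s$, draw $e'\sim N(0,4k\beta^2)$, and set
$$u=v+N\Big(-\frac{e'}{2k}\mathbf 1_s,\ \beta^2\Big(I-\frac{\mathbf 1_s\mathbf 1_s^\top}k\Big)\Big),\qquad b=\langle u,\mathbf 1_s\rangle+e'.$$
Uniform $v$ yields (4). In the other case, computing covariances gives
$$u=X^\top a/q+e,\qquad b=\langle a,X\mathbf 1_s\rangle/q+e'',$$
with independent $e\sim N(0,2\beta^2I)$ and $e''\sim N(0,2k\beta^2)$.

The maps $s\mapsto X\mathbf 1_s$ form a universal hash family. By the leftover hash lemma, $(X,X\mathbf 1_s)$ is within $(q^\ell/M^k)^{1/2}=o(1)$ of uniform. We are left with LWE samples for $kM+1$ independent secrets, with extra independent noise. These are indistinguishable from uniform.

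**Step 2: exact equations.** Let $R=1/\beta=\ell^r$ and $T=\lceil(C+3)L/\ln R\rceil$. Choose a prime $Q\in[R^T,2R^T]$. Let
$$\Phi(x)=\sum_{|j|<R}(1-|j|/R)e^{2\pi ijx}\ge0$$
be the Fejér kernel. We *round* $(u_0,\dots,u_{T-1})\in(\mathbb R/\mathbb Z)^T$ to $a\in\mathbb Z_Q$ with probability
$$\frac1Q\prod_{l<T}\Phi(u_l-R^la/Q).$$
These probabilities sum to 1. Indeed, if $|j_l|<R$ and not all $j_l$ vanish, then $\sum_lj_lR^l$ is a nonzero integer of absolute value less than $Q$. If the $u_l$ are uniform, then $a$ is uniform, and the differences $u_l-R^la/Q$ are i.i.d. with density $\Phi$ and independent of $a$.

Take $T$ samples from (4). Round each table entry, and round the labels in the same way, obtaining $(a,b)$. With $x=\sum_ja_{j,s_j}$, the $l$-th input label equals $R^lx/Q+\zeta_l$. The $\zeta_l$ are i.i.d. and independent of $a$. Each is a sum of $k$ variables with density $\Phi$ and one $N(0,4k\beta^2)$ variable. Hence $b-x$ is independent of $(a,s)$, and
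$$p_0:=\Pr(b=x)=\frac1Q\Big(\sum_{|j|<R}(1-|j|/R)^{k+1}e^{-8\pi^2kj^2/R^2}\Big)^T.$$
Each term with $|j|\le R/(4k)$ is at least an absolute constant. Since $k=o(\ell)$, we get $p_0\ge\ell^{-T}/2\ge n^{-\delta/2-o(1)}$.

Finally, multiply $(a,b)$ by a uniform nonzero element of $\mathbb Z_Q$. The table remains uniform and independent of the error, and a nonzero error becomes uniform among nonzero values. This is the planted source with $p=(Qp_0-1)/(Q-1)\ge n^{-\delta}$. The same operations map uniform samples to the null source. ∎

### B.3 Proof of Lemma 8

Let $V^2=W^2/(1-W^2)$. Completing the square shows that, for $|x|\le C$, the ratio $\varphi_W(t-x)/\varphi(t)$ is a bounded multiple of $\varphi_V(t-x/(1-W^2))$. Thus
$$\nu(t)/\varphi(t)=1-\alpha+\int\varphi_V(t-y)\,B(dy),\qquad B\ge0,\quad|B|\lesssim\alpha.$$

Fix a smooth probability density $f_0$ supported in $[1/2,1]$, and let $\varrho_0(dP)=L^2f_0(L^2P)\,dP/P$. Then $|\varrho_0|\le2L^2$. Substituting $\omega=2\pi j/P$ in each term of the Fourier series of the comb gives
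$$\int(\Pi_{P,V}(t)-1)\,\varrho_0(dP)=\frac1{2\pi}\int e^{i\omega t-V^2\omega^2/2}I(\omega)\,d\omega,$$
where $I(\omega)=\theta\sum_{j\ge1}f_0(j\theta)$ and $\theta=2\pi L^2/|\omega|$. By the trapezoidal rule, $|1-I(\omega)|\lesssim\min(1,\theta^2)$. Hence $\int|1-I(\omega)|\,d\omega\lesssim L^2$.

The decomposition now follows from Fourier inversion for $\varphi_V$, with $\varrho=\varrho_0\otimes B$ and
$$\xi(d\omega)=-\alpha\,\delta_0(d\omega)+\frac{1-I(\omega)}{2\pi}\,e^{-V^2\omega^2/2}\Big(\int e^{-i\omega y}B(dy)\Big)d\omega.$$

All frequencies in $H$ have magnitude at least $2\pi L^2$, so $\mathbb EH$ and $\mathbb E[tH]$ are negligible. Since $\nu$ has mass 1 and mean 0, we have $\gamma_0=-\mathbb EH$ and $\gamma_1=-\mathbb E[tH]$. ∎

### B.4 Proof of Lemma 9

For a function $f$ of polynomial growth, define
$$\tilde f(x)=\mathbb Ef(z+x)=\mathbb E\big[f(z)e^{\langle x,z\rangle-\|x\|^2/2}\big].$$
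In particular, $\widetilde{\mathrm{He}}_j(y)=y^j$. By uniqueness of Laplace transforms, $F$ lifts $f$ provided that
$$\tilde F(yw_0)=\tilde f(y)\quad\text{and}\quad\nabla\tilde F(yw_0)\text{ is a multiple of }w_0\qquad\text{for all }y\in\mathbb R.\tag{5}$$

**Low degrees.** Let $z_0$ be $k^{-1/2}$ times the sum of the public coordinates, and let $z_{\rm tab}$ collect the table coordinates. For $2\le j<J$, set
$$F_j(z)=2^{j/2}\Big[\Big(1-\frac j4\Big)\mathrm{He}_j(z_0)+\frac j4\,\mathrm{He}_{j-2}(z_0)\big(\|z_{\rm tab}\|^2-kM\big)\Big].$$
Then
$$\tilde F_j(x)=2^{j/2}\big[(1-j/4)x_0^j+(j/4)x_0^{j-2}\|x_{\rm tab}\|^2\big].$$
At $x=yw_0$ we have $x_0=y/\sqrt2$ and $\|x_{\rm tab}\|^2=y^2/2$. The value there is $y^j$ and the gradient is $jy^{j-1}w_0$. So $F_j$ lifts $\mathrm{He}_j$ for every secret.

Put $F^{\rm pub}=\sum_{2\le j<J}\gamma_jF_j$. We have $|\gamma_j|\le\|G\|_2\lesssim\alpha L^2$. Both $\|F_j\|_2$ and $\sup_{[-L,L]^K}|F_j|$ are at most $KL^{O(J)}=Kn^{o(1)}$.

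**High degrees.** For real $u$, let $g_u(x)=(u+i\sqrt Jx)e^{iux/\sqrt J}$. A Gaussian integral gives
$$\tilde g_u(x)=i\sqrt J\,x\,e^{iux/\sqrt J-u^2/(2J)}.$$
In particular, $\mathbb Eg_u=0$. Define
$$F^\omega(z)=\int_0^\omega\frac{(\omega-u)^{J-1}}{(J-1)!}\,e^{-(\omega^2-u^2)/2}\prod_{j\in S}g_u(z_j)\,du.$$
By Taylor's formula,
$$\widetilde{F^\omega}(yw_0)=e^{-\omega^2/2}(iy)^J\int_0^\omega\frac{(\omega-u)^{J-1}}{(J-1)!}e^{iuy}\,du=e^{-\omega^2/2}\sum_{j\ge J}\frac{(i\omega y)^j}{j!}.$$
The right side is the transform of the part of $e^{i\omega t}$ with Hermite degree at least $J$. The gradient condition in (5) holds because $F^\omega$ is a symmetric function of the active coordinates alone. Since $G$ is real, $F^{\rm pub}+\operatorname{Re}\int F^\omega\,\xi(d\omega)$ lifts $G^\circ$.

Set $\Gamma_u=\sqrt JL+|u|$ and $h_u=g_u/\Gamma_u$. This gives the stated form of $F$ and the bounds on $h_u$. For $0\le u\le|\omega|$ we have $\omega^2-u^2\ge|\omega|(|\omega|-u)$. Therefore
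$$\int_0^{|\omega|}\frac{(|\omega|-u)^{J-1}}{(J-1)!}e^{-(\omega^2-u^2)/2}\,\Gamma_u^J\,du\le\Gamma_\omega^J\min\Big(|\omega|,\frac2{|\omega|}\Big)^J\le(2\sqrt JL+2)^J.$$
Hence $|\tau|\le|\xi|L^{O(J)}\le\alpha n^{o(1)}$. ∎

### B.5 Proof of Lemma 10

We mix two samplers.

**Sampling a comb.** Fix $(P,y)$ and take one source sample $(a,b)$. Assign a residue $\theta\in\mathbb R/\mathbb Z$ to each coordinate as follows.

- A table entry $a_{j,l}$ gets $(a_{j,l}+U_{j,l})/Q$, with $U_{j,l}$ uniform in $[0,1)$.
- The first $k-1$ public coordinates get independent uniform residues.
- The last public coordinate gets $(y+Vg)/P-b/Q$ minus the other public residues, with $g\sim N(0,1)$.

Then draw each coordinate of $z$ from $N(0,1)$ conditioned on $z_j/(\sqrt JP)\equiv\theta_j\pmod1$.

If the label is exact, the active residues sum to $(y+Vg)/P$ plus an offset of size at most $k/Q$. Removing the offset costs $O(k/(QW))=O(k/n^3)$ in total variation. The residues then have joint density $\Pi_{P,V}(P\sum_{j\in S}\theta_j-y)$. If the label is uniform, the same argument shows that the residues are jointly uniform up to $O(1/n^3)$.

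Since $\sqrt JP\le1/L$, the residue of a standard Gaussian has a density uniformly within a negligible amount of 1. So, up to $O(k/n^3)$, the density of $z$ is $1+p(\Pi_{P,V}(t-y)-1)$ for the planted source and 1 for the null source.

**Estimating $F$.** Let $\bar h_u$ be $h_u\mathbf 1_{[-L,L]}$ minus its mean. Then $|\bar h_u|\le2$, and $\|\bar h_u-h_u\|_1$ is negligible uniformly in $u$.

Draw $u$ from the normalized variation measure of $\tau$, and let $\chi(u)$ be the phase of $\tau$. Take one source sample. Draw the public coordinates from $N(0,1)$. Draw the coordinate of each table entry $a_{j,l}$ with density
$$1+\tfrac12\operatorname{Re}\big[e^{-2\pi ia_{j,l}/Q}\,\bar h_u(x)\big].$$
The resulting $z$ is standard Gaussian and independent of $u$. Given $(z,u)$, the table entries are independent, and
$$\mathbb E[e^{2\pi ia_{j,l}/Q}\mid z,u]=\bar h_u(z_{j,l})/4.$$
Consider the observable quantity
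$$\Xi=F^{\rm pub}(z)\mathbf 1_{[-L,L]^K}(z)+\frac{4^k|\tau|}p\operatorname{Re}\Big[\chi(u)\,e^{2\pi ib/Q}\prod_{j\text{ public}}\bar h_u(z_j)\Big].$$
Up to a negligible $L^1$ error, $\mathbb E[\Xi\mid z]$ equals $F(z)$ for the planted source and $F^{\rm pub}(z)$ for the null source. Both functions have mean zero. By (2) and Lemma 9, $|\Xi|\le n^{-2\epsilon+2\delta+o(1)}=o(1)$.

**Mixing.** Let $p_1=|\varrho|/p=o(1)$. With probability $p_1$, draw $(P,y)$ from $\varrho/|\varrho|$ and sample a comb. Otherwise, generate pairs $(z,\Xi)$ and accept each with probability $\frac12(1+\Xi/(1-p_1))$, making at most $n$ attempts. Each attempt succeeds with probability negligibly close to $1/2$.

For the planted source, the two branches contribute $p_1+H$ and $1-p_1+F$. For the null source, they contribute $p_1$ and $1-p_1+F^{\rm pub}$. The total error is $O(k/n^3)$. ∎

### B.6 Proof of Lemma 11

The random variable $Z=\mathbb E_U\prod_i(1+\Psi(t_i,U^\top g_i))$ has mean 1. Let $U'$ be an independent copy of $U$.

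For fixed $t$, the function $\Psi(t,\cdot)$ has no Hermite components of degree 0 or 1. Components of degree $j$, evaluated at $U^\top g$ and $U'^\top g$, have correlation at most $\|U^\top U'\|_{\rm op}^j$. Components of different degrees are uncorrelated. Hence
$$\big|\mathbb E_{t,g}\,\Psi(t,U^\top g)\Psi(t,U'^\top g)\big|\le\|U^\top U'\|_F^2\,\mathbb E\Psi^2.$$
Each of the $K^2$ entries of $U^\top U'$ is distributed as a coordinate $Y$ of a uniform unit vector in $\mathbb R^d$. The even moments of $Y$ are at most those of $N(0,1/d)$. By Jensen's inequality,
$$\mathbb EZ^2\le\mathbb E\exp\big(\Lambda\|U^\top U'\|_F^2\big)\le\mathbb Ee^{\Lambda K^2Y^2}\le(1-2\Lambda K^2/d)^{-1/2}.$$
The claim follows from $\mathbb E|Z-1|\le(\mathbb EZ^2-1)^{1/2}$. ∎
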